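# An Elementary Proof of Universal Approximation to Nonlinear Operators by Neural Networks, with an Application to System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Chen and Chen on approximating nonlinear operators by neural networks. We show that: (1) the full theorem, including discontinuous Tauber-Wiener activations, follows from one compactness argument and the variance of the binomial distribution; (2) their theorems on functions and functionals, from which it was originally derived, come out as special cases; (3) the output weights can be obtained linearly and stably from finitely many measurements of the operator. The proof invokes no density, extension or representation theorem.

**Key words:** Operator approximation, neural networks, Tauber-Wiener functions, Bernstein polynomials, system identification.

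## 1 Introduction

In 1989, Cybenko [1] and Hornik, Stinchcombe and White [2] showed that networks with one hidden layer approximate continuous functions of finitely many variables. In 1995, Chen and Chen [3, Theorem 5] obtained the corresponding result for operators between spaces of continuous functions. Their theorem later became the basis of the DeepONet architecture [4].

The proof in [3] has three stages. Functions are approximated first, uniformly over compact families, by means of an extension operator and Bochner-Riesz summation. Functionals are treated next, using equicontinuity, partitions of unity, an enlarged compact set and the Tietze theorem. Finally, the result for functionals is applied to the coefficients supplied by the result for functions.

The closest later work, and the simplest proof known to us, is due to Ismailov [5], who treats the more general case of locally convex input spaces. He approximates functionals by exponential sums, using the Stone-Weierstrass theorem. He passes to point samples by the Riesz representation and Arzelà-Ascoli theorems. He then reaches operators through the finite-dimensional approximation theorem and a partition of unity. This recovers the theorem of [3] for continuous activations.

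Both proofs expand the output first and approximate its coefficients afterwards. Two questions arise. (1) Can these stages be replaced by a single one? (2) Can this be done without quoting any approximation theorem?

The answer to both is yes. We regard the operator as one real function of the pair (input function, output point). We approximate it by a Bernstein polynomial in the exponentials of the input samples and output coordinates. Every monomial is then already a product of an input factor and an output factor, and it remains only to express the exponential through the activation.

The individual devices are classical. The polynomials and their probabilistic analysis are Bernstein's [6]. Quadratic bounds such as (3) below are familiar from Korovkin's theorem [7], and we obtain ours by the covering argument of Dini's theorem. Taking values at nearest points is standard in extension theory. Passing through exponential or trigonometric sums to reach a problem in one variable occurs in [2], [5], [8] and [9]. Our contribution is their combination into a direct proof for operators.

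Section 2 fixes notation, and Section 3 contains the entire proof. Section 4 derives related results, which Section 5 applies to dynamical systems.

## 2 Notations and Definitions

Throughout, $K_1$ is a compact subset of a Banach space, $K_2$ is a compact subset of $\mathbf R^n$, and $V$ is a compact subset of $C(K_1)$. All three are nonempty. Here $C(K)$ is the space of real continuous functions on $K$ with the maximum norm. The Euclidean norm is written $|\cdot|$, and $Z$ denotes the compact metric space $V\times K_2$.

**Definition 1.** A function $g:\mathbf R\to\mathbf R$, not necessarily continuous, is a *Tauber-Wiener function*, written $g\in(TW)$, if every continuous function on every compact interval is a uniform limit of finite sums

$$h(s)=\sum_i \kappa_i\, g(\lambda_i s+\tau_i),\qquad \kappa_i,\lambda_i,\tau_i\in\mathbf R. \tag{1}$$

**Definition 2.** A *network* with activation $g$ is a function on $Z$ of the form

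$$H(u,y)=\sum_{k=1}^N\sum_{i=1}^M c_i^k\, g\Big(\sum_{j=1}^m \xi_{ij}^k u(x_j)+\theta_i^k\Big)\, g(\omega_k\cdot y+\zeta_k), \tag{2}$$

where $x_j\in K_1$, $\omega_k\in\mathbf R^n$ and $c_i^k,\xi_{ij}^k,\theta_i^k,\zeta_k\in\mathbf R$.

## 3 Approximation to Nonlinear Operators

**Theorem 1** (Chen and Chen [3, Theorem 5]). *Let $g\in(TW)$, let $G:V\to C(K_2)$ be continuous, and let $\epsilon>0$. Then some network $H$ with activation $g$ satisfies*

$$|G(u)(y)-H(u,y)|<\epsilon\qquad\text{for all }u\in V,\ y\in K_2.$$

The proof uses two lemmas. Fix a dense sequence $x_1,x_2,\dots$ in the compact metric space $K_1$, with repetitions allowed. Fix also $B>0$ such that $\|u\|\le B$ on $V$ and $|y|\le B$ on $K_2$. Define continuous maps $p_m:Z\to[0,1]^{m+n}$ by

$$p_m(u,y)=e^{-B}\big(e^{u(x_1)},\dots,e^{u(x_m)},\,e^{y_1},\dots,e^{y_n}\big).$$

**Lemma 1.** *For every $F\in C(Z)$ and $\delta>0$, there is a positive integer $m$ such that*

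$$|F(z)-F(z')|<\delta+m\,|p_m(z)-p_m(z')|^2\qquad\text{for all }z,z'\in Z. \tag{3}$$

**Proof.** Let $U_m$ be the set of pairs $(z,z')$ that satisfy the inequality. These sets are open and increase with $m$. Every pair with $z=z'$ lies in $U_1$. If $(u,y)\ne(u',y')$, then $y\neq y'$ or $u(x_j)\ne u'(x_j)$ for some $j$, so the right side of (3) tends to infinity with $m$. Thus the $U_m$ cover the compact space $Z\times Z$, and one of them is the whole space. $\square$

**Lemma 2.** *If (3) holds, there is a polynomial $P$ in $m+n$ variables such that $|F(z)-P(p_m(z))|<2\delta$ for all $z\in Z$.*

**Proof.** Put $d=m+n$ and take an integer $r>md/\delta$. For $a\in\{0,\dots,r\}^d$ and $t\in[0,1]^d$, let

$$b_a(t)=\prod_{j=1}^d\binom r{a_j}t_j^{a_j}(1-t_j)^{r-a_j}.$$

As a function of $a$, this is the joint distribution of independent binomial variables with means $rt_j$ and variances $rt_j(1-t_j)\le r/4$. Hence

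$$b_a(t)\ge0,\qquad \sum_a b_a(t)=1,\qquad \sum_a b_a(t)\,|t-a/r|^2\le\frac d{4r}. \tag{4}$$

For each $a$, choose $z_a\in Z$ minimizing $|p_m(z_a)-a/r|$, and set

$$P(t)=\sum_a F(z_a)\,b_a(t).$$

Let $z\in Z$ and $t=p_m(z)$. By the choice of $z_a$,

$$|t-p_m(z_a)|\le|t-a/r|+|a/r-p_m(z_a)|\le2\,|t-a/r|.$$

Therefore (3) and (4) give

$$|F(z)-P(t)|\le\sum_a b_a(t)\,|F(z)-F(z_a)|\le\delta+4m\sum_a b_a(t)\,|t-a/r|^2\le\delta+\frac{md}{r}<2\delta.\qquad\square$$

**Proof of Theorem 1.** The function $F(u,y)=G(u)(y)$ is continuous at each $(u',y')\in Z$, because

$$|F(u,y)-F(u',y')|\le\|G(u)-G(u')\|+|G(u')(y)-G(u')(y')|.$$

Apply the lemmas with $\delta=\epsilon/3$ and expand $P$ into monomials $t^\nu$. This shows that $F$ is everywhere within $2\epsilon/3$ of a finite sum

$$\sum_\nu\gamma_\nu\, e^{\alpha_\nu(u)}\,e^{\beta_\nu(y)},\qquad \alpha_\nu(u)=\sum_{j=1}^m\nu_j u(x_j),\quad \beta_\nu(y)=\sum_{l=1}^n\nu_{m+l}\,y_l. \tag{5}$$

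All the values $\alpha_\nu(u)$ and $\beta_\nu(y)$ lie in one interval $[-R,R]$. Given $\eta>0$, Definition 1 provides a sum $h$ of the form (1) with $|h(s)-e^s|\le\eta$ on this interval. Put

$$H(u,y)=\sum_\nu\gamma_\nu\, h(\alpha_\nu(u))\,h(\beta_\nu(y)).$$

Then $H$ differs from (5) by at most $\eta(2e^R+\eta)\sum_\nu|\gamma_\nu|$, which is less than $\epsilon/3$ for small $\eta$. Thus $|F-H|<\epsilon$ on $Z$. Finally,

$$H(u,y)=\sum_{\nu,i,l}\gamma_\nu\kappa_i\kappa_l\; g\big(\lambda_i\alpha_\nu(u)+\tau_i\big)\,g\big(\lambda_l\beta_\nu(y)+\tau_l\big).$$

This has the form (2), with $M=1$ and with $k$ enumerating the triples $(\nu,i,l)$. $\square$

**Remark 1.** The activation enters once, to approximate $e^s$ on an interval. Its arguments are never perturbed afterwards, so no continuity, boundedness or measurability of $g$ is needed. Likewise, $G$ is evaluated only on $V$, so it never has to be extended.

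**Remark 2.** The two lemmas prove directly the case of the Stone-Weierstrass theorem that is needed here. If that theorem is taken as known, as in [5], both can be replaced by one sentence: the sums (5), with $m$ arbitrary, form a subalgebra of $C(Z)$ that contains the constants and separates points, so they are dense. The other tools of [5] remain unnecessary.

## 4 Functions, Functionals and Activation Functions

Nothing in this section is needed for Theorem 1. We first show that the construction serves a whole compact family at once. We then recall why it applies to all continuous non-polynomial activations, which is the form of the theorem quoted in [4].

**Theorem 2.** *Let $g\in(TW)$, let $\mathcal F\subset C(Z)$ be compact, and let $\epsilon>0$. There are finitely many points $z_a\in Z$ and networks $H_a$ such that, for all $F\in\mathcal F$ and $z\in Z$,*

$$\Big|F(z)-\sum_aF(z_a)H_a(z)\Big|<\epsilon\qquad\text{and}\qquad\sum_a|H_a(z)|\le1+\epsilon. \tag{6}$$

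**Theorem 3.** *Theorems 1 and 2 hold for every continuous activation $g$ that is not a polynomial.*

**Remark 3.** When $K_2$ is a single point, the second factors in (2) are constants, and Theorem 1 becomes the theorem on functionals [3, Theorem 4]. When $V$ is a single point, the first factors are constants, and Theorem 2 gives the theorem on compact families of functions [3, Theorem 3]. The coefficients are linear and continuous in $F$, as required there, since they are fixed combinations of the values $F(z_a)$.

**Proof of Theorem 2.** Let $\delta=\epsilon/3$. The sets of triples $(F,z,z')$ satisfying the inequality in (3) form an increasing open cover of the compact space $\mathcal F\times Z\times Z$. Hence one $m$ serves every $F\in\mathcal F$. The choices of $r$, $z_a$ and $b_a$ in Lemma 2 are then independent of $F$.

Let $A$ bound $\|F\|$ on $\mathcal F$. Each $b_a\circ p_m$ has the form (5). As in the proof of Theorem 1, we can therefore find networks $H_a$ with

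$$\sum_a|H_a(z)-b_a(p_m(z))|\le\frac{\delta}{1+A}\qquad\text{on }Z.$$

The first inequality in (6) now follows from the estimate in Lemma 2, and the second from (4). $\square$

**Proof of Theorem 3.** The argument is that of Leshno, Lin, Pinkus and Schocken [10]. Fix a compact interval $I$, and let $W$ be the closure in $C(I)$ of the sums (1). By Remark 1, it suffices to show that $e^s\in W$.

Let $\psi=g*\varphi$, where $\varphi$ is smooth and compactly supported. Riemann sums for the convolution show that $s\mapsto\psi(\lambda s+\tau)$ belongs to $W$ for all $\lambda,\tau$. Difference quotients in $\lambda$ converge uniformly on $I$, so induction gives $s^k\psi^{(k)}(\lambda s+\tau)\in W$ for every $k\geq 0$.

Suppose that $s^k\notin W$. Taking $\lambda=0$ shows that $\psi^{(k)}\equiv0$ for every $\varphi$. Letting $\varphi$ run through an approximate identity, we see that $g$ is a locally uniform limit of polynomials of degree less than $k$. It is then a polynomial, contrary to assumption. Hence $W$ contains every $s^k$, and the Taylor series gives $e^s\in W$. $\square$

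## 5 Application to Dynamical Systems

Consider an unknown system $G$ with input $u\in V$ and output $G(u)(y)$ at time $y\in K_2$. Suppose that the function $(u,y)\mapsto G(u)(y)$ is known to belong to a compact class $\mathcal F\subset C(Z)$. Theorem 2 supplies points $z_a=(u_a,y_a)$ and networks $H_a$ that serve the whole class.

To identify the system, apply each input $u_a$ and record the output $v_a$ at time $y_a$. If every measurement has error at most $\rho$, then (6) gives

$$\Big|G(u)(y)-\sum_a v_aH_a(u,y)\Big|<\epsilon+(1+\epsilon)\rho\qquad\text{for all }u\in V,\ y\in K_2.$$

The model $\sum_a v_aH_a$ is again a network. Its hidden parameters are fixed before the measurements, and its output weights are linear in the data.

This is an existence result. Lemma 1 gives no bound on $m$, and the construction uses up to $(r+1)^{m+n}$ measurements.

## 6 Conclusion

The operator approximation theorem can be proved without first treating functions or functionals. Compactness selects finitely many sample points, a Bernstein polynomial produces a sum of products of exponentials, and the Tauber-Wiener property turns this sum into a network. The same construction yields the results for functions and functionals, together with a stable linear formula for identifying a system.
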